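# SHADOW PRICES IN CIRCUIT-SWITCHED NETWORKS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why can the sensitivity of a network's revenue be expressed through one price for each link? Kelly (1988) showed that it can, for fixed routing and integer capacities under the Erlang fixed-point approximation. We give a short and self-contained proof. The price equations are a special case of the linearized fixed-point equations. As a result a single sign argument shows that the fixed point is unique, that the prices exist and are unique, and that the fixed point is differentiable (from the left in the capacities). One cancellation then gives all the derivatives of the revenue. The same cancellation covers alternative routing, wherever the chosen fixed point is differentiable and has positive blocking probabilities.

LOSS NETWORK; ERLANG FIXED POINT; IMPLIED COST; RECIPROCITY

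## 1. Introduction

Take a network with links $k=1,\dots,K$ and a finite set $R$ of routes. Link $k$ has $C_k$ circuits, where $C_k$ is a positive integer. Route $r$ is offered traffic $\nu_r\ge 0$. A call on this route needs $A_{kr}\in\{0,1\}$ circuits of link $k$, and is worth a real amount $w_r$ if it is carried. Carrying it may cause later calls to be lost, which in turn makes room for others. What is the net effect on revenue of a little more traffic, or a little less capacity?

The question is usually put to the following approximate model. For an integer $n\ge0$ let
$$E(\rho,n)=\frac{\rho^n/n!}{\sum_{m=0}^n\rho^m/m!}$$
be Erlang's formula, and interpolate linearly between integer values of $n$. The *Erlang fixed point* is the solution $B\in[0,1]^K$ of
$$B_k=E(\rho_k,C_k),\qquad \rho_k=\sum_rA_{kr}\nu_r\prod_{j\ne k}(1-B_j)^{A_{jr}}. \tag{1.1}$$
The acceptance probability and carried traffic on route $r$, and the revenue of the network, are then
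$$1-L_r=\prod_k(1-B_k)^{A_{kr}},\qquad \lambda_r=\nu_r(1-L_r),\qquad W(\nu;C)=\sum_rw_r\lambda_r. \tag{1.2}$$

Put $\eta_k=E(\rho_k,C_k-1)-E(\rho_k,C_k)$. The main result of Kelly [9] is that the equations
$$c_k=\eta_k(1-B_k)^{-1}\sum_rA_{kr}\lambda_r\Big(w_r-\sum_{j\ne k}A_{jr}c_j\Big),\qquad k=1,\dots,K, \tag{1.3}$$
have exactly one solution $c$, and that
$$\frac{d}{d\nu_r}W(\nu;C)=(1-L_r)\Big(w_r-\sum_kA_{kr}c_k\Big), \tag{1.4}$$
$$\frac{d}{dC_k}W(\nu;C)=c_k. \tag{1.5}$$
The derivative in (1.5) is taken from the left, and that in (1.4) from the right if $\nu_r=0$. Thus $c_k$ serves both as a toll for using link $k$ and as the marginal value of its capacity.

In Section 2 we prove all of this, together with the existence and uniqueness of $B$. We assume only Brouwer's theorem and the Implicit Function Theorem, and we do not need the assumption of [9] that every $B_k$ is positive. Section 3 interprets the argument. Section 4 applies it to alternative routing, where, as in [9], differentiability is a hypothesis. The iterative schemes of [9] for computing $c$ are not considered here.

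The proof in [9] runs through six lemmas and three theorems. It takes uniqueness and differentiability of $B$ from a convex programme studied in [8]. It then solves for the matrix of derivatives of $B$ with respect to the traffic on auxiliary one-link routes, and converts this matrix into derivatives with respect to $\nu$ and $C$. Uniqueness of $c$ is a further matrix argument, in its Section 4. The shortest other derivation known to us treats the prices as Lagrange multipliers for the constraints (1.1); see Girard [5], [6]. That method shortens the algebra, but to become a proof it must be supplied with a unique and differentiable fixed point and with a solvable system for the multipliers.

Here these three requirements all come from Lemma 2.2, whose proof is an interchange of two sums. The convex programme, the auxiliary routes and the matrix calculations are not needed. There is also no separate system for the multipliers. When changes are measured in carried traffic and in $-\log(1-B_k)$, the linearization of (1.1) has the same form as (1.3), and (1.4) and (1.5) follow together by comparing the two.

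Several ingredients are borrowed. The logarithmic variable and the monotonicity in Lemma 2.1 come from [8]. The derivative in that lemma and the rearrangement (2.2) appear in [9]. Lemma 2.2 is the classical uniqueness argument for networks of monotone resistors (Duffin [3]), and the interchange of sums is Tellegen's theorem [11]. The final cancellation is an adjoint calculation, of the kind underlying the multiplier method and used for electrical circuits by Director and Rohrer [2]. Our contribution is to arrange these so that they give the whole theorem at once. For surveys of loss networks see [10] and [13]. For multirate models see [1] and [4], and for the accuracy of the approximate prices see Hunt [7].

## 2. Main results for fixed routing

Write
$$y_k=-\log(1-B_k),\qquad u_k=\sum_rA_{kr}\lambda_r,\qquad s_r=w_r-\sum_kA_{kr}c_k .$$
Thus $u_k$ is the traffic carried by link $k$, and $s_r$ is the surplus on a call after its tolls are paid. From the definitions,
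$$u_k=\rho_k(1-B_k),\qquad \lambda_r=\nu_r\exp\Big(-\sum_kA_{kr}y_k\Big). \tag{2.1}$$
We begin with the standard facts about a single link.

**Lemma 2.1.** *Let $n\ge1$ be an integer, let $\rho\ge0$, and put $E=E(\rho,n)$ and $\eta=E(\rho,n-1)-E(\rho,n)$. Then*
$$\frac{dE}{d\rho}=(1-E)\eta,\qquad \eta\ge0,\qquad \rho\eta<1 .$$
*For each real $x>0$, both $E(\rho,x)$ and $\rho[1-E(\rho,x)]$ are strictly increasing in $\rho$.*

*Proof.* Let $Z_n=\sum_{m=0}^n\rho^m/m!$ and $Z_{-1}=0$. Then $Z_n'=Z_{n-1}$ and $1-E=Z_{n-1}/Z_n$, and logarithmic differentiation gives the formula for $dE/d\rho$. Since $1/E$ is a non-constant polynomial in $1/\rho$ with positive coefficients, $E$ is strictly increasing, and so $\eta\ge0$.

Next, $u=\rho(1-E)=\rho Z_n'/Z_n$ is the mean of the distribution on $\{0,\dots,n\}$ with weights $\rho^m/m!$, and $\rho u'$ is its variance. Hence $u'=(1-E)(1-\rho\eta)$ is positive for $\rho>0$. So $u$ is strictly increasing and $\rho\eta<1$. Both monotonicity statements survive interpolation, since at $n=0$ the two functions are constant. ∎

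**Lemma 2.2.** *Let $z\in\mathbb R^K$ and $\ell\in\mathbb R^R$ satisfy*
$$z_k\sum_rA_{kr}\ell_r>0\quad\text{whenever }z_k\neq0,\qquad\qquad \ell_r\sum_kA_{kr}z_k\le0\quad\text{for all }r .$$
*Then $z=0$.*

*Proof.* Otherwise $\sum_{k,r}z_kA_{kr}\ell_r$ would be positive when grouped by links and non-positive when grouped by routes. ∎

**Lemma 2.3.** *For $\nu\ge0$ and any positive real capacities, Equations (1.1) have exactly one solution in $[0,1]^K$. It lies in $[0,1)^K$.*

*Proof.* The map $B\mapsto(E(\rho_k,C_k))_k$ takes $[0,1]^K$ continuously into $[0,1)^K$, so Brouwer's theorem gives a solution. Given two solutions $B$ and $B'$, put $z=y'-y$ and $\ell=\lambda'-\lambda$. By Lemma 2.1, $z_k$ and $\sum_rA_{kr}\ell_r=u_k'-u_k$ both have the sign of $\rho_k'-\rho_k$. By (2.1), $\ell_r=\lambda_r[\exp(-\sum_kA_{kr}z_k)-1]$. So Lemma 2.2 applies, and $z=0$. ∎

From now on the capacities $C$ are positive integers. By Lemma 2.1 we may define
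$$\kappa_k=\frac{\eta_k}{(1-B_k)(1-\rho_k\eta_k)}\ \ge 0 .$$
When $A_{kr}=1$ the last bracket in (1.3) equals $s_r+c_k$. By (2.1) the terms in $c_k$ on the right add up to $\rho_k\eta_kc_k$. Hence (1.3) is equivalent to
$$c_k=\kappa_k\sum_rA_{kr}\lambda_rs_r . \tag{2.2}$$

**Theorem 2.4.** *Equations (1.3) have exactly one solution.*

*Proof.* They form a square linear system, so it suffices to show that $c=0$ when $w=0$. Take $z=c$ and $\ell_r=\lambda_rs_r=-\lambda_r\sum_kA_{kr}c_k$ in Lemma 2.2. Its first hypothesis holds by (2.2) because $\kappa_k\ge0$, and its second because $\lambda_r\ge0$. ∎

**Lemma 2.5.** *For $(\nu',C')$ near $(\nu,C)$ with $\nu'\ge0$ and $C'\le C$, the Erlang fixed point agrees with a smooth function of $(\nu',C')$. The differentials at $(\nu,C)$ satisfy*
$$d\lambda_r=(1-L_r)\,d\nu_r-\lambda_r\sum_kA_{kr}\,dy_k, \tag{2.3}$$
$$dy_k=\kappa_k\,(du_k-dC_k). \tag{2.4}$$

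*Proof.* In the $k$th equation of (1.1) replace the function $E(\rho,x)$ by
$$E(\rho,C_k)-(x-C_k)\,[E(\rho,C_k-1)-E(\rho,C_k)].$$
This changes nothing for $C_k-1\le x\le C_k$, and it makes the equations smooth near $(B,\nu,C)$. We linearize them there, regarding $\rho,y,\lambda,u$ as explicit functions of $(B,\nu)$.

The second identity in (2.1) gives (2.3), and the first gives $(1-B_k)\,d\rho_k=du_k+\rho_k\,dB_k$. By Lemma 2.1 the linearized $k$th equation is
$$dB_k=\eta_k\,[(1-B_k)\,d\rho_k-dC_k]=\eta_k\,(du_k-dC_k)+\rho_k\eta_k\,dB_k .$$
Since $dB_k=(1-B_k)\,dy_k$, this is (2.4).

If $d\nu=0$ and $dC=0$, then (2.3) and (2.4) say that $dy$ solves (2.2) with $w=0$. So $dy=0$ by Theorem 2.4, and $dB=0$. The Jacobian of the equations with respect to $B$ is therefore non-singular, and the Implicit Function Theorem gives a smooth local solution $B'$. By continuity each $B_k'<1$. When $\nu'\ge0$ and $C'\le C$ we thus have $\rho'_k\ge0$ and $B_k'=E(\rho_k',C_k')\ge0$, so $B'$ is the fixed point of Lemma 2.3. ∎

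**Theorem 2.6.** *Let $c$ solve (1.3). For variations that keep the traffic non-negative and do not increase the capacities,*
$$dW=\sum_r(1-L_r)\,s_r\,d\nu_r+\sum_kc_k\,dC_k .$$

*Proof.* By (2.4) and (2.2),
$$dy_k\sum_rA_{kr}\lambda_rs_r=c_k\,(du_k-dC_k). \tag{2.5}$$
Now use in turn $w_r=s_r+\sum_kA_{kr}c_k$, (2.3) and (2.5):
$$\begin{aligned}
dW&=\sum_rs_r\,d\lambda_r+\sum_kc_k\,du_k\\
&=\sum_r(1-L_r)s_r\,d\nu_r-\sum_kdy_k\sum_rA_{kr}\lambda_rs_r+\sum_kc_k\,du_k\\
&=\sum_r(1-L_r)s_r\,d\nu_r+\sum_kc_k\,dC_k .\qquad ∎
\end{aligned}$$

Theorem 2.6 contains (1.4) and (1.5), which are Theorems 2.7 and 2.9 of [9], and Theorem 2.4 is Theorem 4.1(i) of [9]. In that paper $c_k$ is first defined as $-(1-B_k)^{-1}dW/d\nu_r$, for a route $r$ that uses link $k$ alone and has $\nu_r=w_r=0$. Its Theorem 2.5 states that these numbers solve (1.3). This is the special case of (1.4) for such a route, since adding the route changes neither (1.1) nor (1.3).

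## 3. Discussion

We used the agreement between the price equations and the linearized equations only when $w=0$. For general $w$ it gives a formula for the prices. Let each traffic stream grow at a rate equal to its worth, so that $\nu_r(t)=\nu_re^{tw_r}$.

**Theorem 3.1.** *Under the assumptions of Section 2, the solution of (1.3) is*
$$c_k=-\frac{d}{dt}\log\big[1-B_k(\nu(t);C)\big]\Big|_{t=0}.$$

*Proof.* Along this path (2.3) and (2.4) read
$$\dot\lambda_r=\lambda_r\Big(w_r-\sum_kA_{kr}\dot y_k\Big),\qquad \dot y_k=\kappa_k\sum_rA_{kr}\dot\lambda_r .$$
So $\dot y$ solves (2.2), and equals $c$ by Theorem 2.4. ∎

Equations (1.3) are thus simply Equations (1.1) differentiated along one particular path, which explains why they are local. Relation (1.5) becomes a reciprocity law: the response of revenue to the capacity of link $k$ equals the response of $y_k$ to revenue-weighted growth in traffic.

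The same law holds without approximation. In the underlying stochastic network the numbers $n_r$ of calls in progress have stationary probabilities proportional to $\prod_r\nu_r^{n_r}/n_r!$ on the set $An\le C$ (see [9], Section 3). Let $G(\nu;C)$ be the sum of these weights, and let $e_k$ be the $k$th unit vector. The exact revenue $W^*$ is the derivative of $\log G(\nu(t);C)$ at $t=0$. Link $k$ has a free circuit with probability $1-B_k^*=G(\nu;C-e_k)/G(\nu;C)$. Hence
$$W^*(\nu;C)-W^*(\nu;C-e_k)=-\frac{d}{dt}\log\big[1-B_k^*(\nu(t);C)\big]\Big|_{t=0}.$$
This is close to Virtamo's reciprocity relation for exact blocking probabilities [12]. Theorem 3.1 shows that the approximation preserves it, with a left derivative in place of the difference.

Integrality of $C$ was used in deriving (2.4), where the same number $\eta_k$ governs the response of Erlang's formula to both of its arguments. It cannot be dropped. For one link and one route with $\nu=w=1$ and $C=3/2$, Equation (1.3) gives $c=2/5$, whereas $dW/dC=3/10$.

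## 4. Alternative routing

We now take the general model of [9], Section 7. A vector $b\in\{0,1\}^K$ records which links are full, and is given probability
$$p(b,B)=\prod_kB_k^{b_k}(1-B_k)^{1-b_k}.$$
In configuration $b$, route $r$ accepts traffic at rate $\nu_r(b)\ge0$, written $\lambda_r(b)$ in [9]. This rate is zero if the route uses a full link. The fixed-point equations are $B_k=E(\rho_k,C_k)$, where
$$\lambda_r=\sum_bp(b,B)\,\nu_r(b),\qquad u_k=\sum_rA_{kr}\lambda_r,\qquad \rho_k=u_k/(1-B_k). \tag{4.1}$$
There may be several solutions, and we suppose that one has been chosen for each value of the parameters. Define $W$, $\eta_k$, $\kappa_k$, $y_k$ and $s_r$ as before. (The two terms of $\eta_k$ are printed in the opposite order in Section 7 of [9]; we keep the sign used in (1.3).) The price equations are now
$$c_k=\eta_k\sum_bp(b,B)\sum_r\nu_r(b)\Big(\frac{1-b_k}{1-B_k}-\frac{b_k}{B_k}\Big)\Big(w_r-\sum_{j\ne k}A_{jr}c_j\Big). \tag{4.2}$$

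**Theorem 4.1.** *Suppose that the capacities are positive integers and that $0<B_k<1$ for all $k$.*

(i) *If $c$ solves (4.2), then each of the relations*
$$\frac{dW}{d\nu_r(b)}=p(b,B)\,s_r,\qquad \frac{dW}{dC_k}=c_k$$
*holds whenever the corresponding derivative of the chosen solution $B$ exists. Derivatives in $C_k$ are taken from the left.*

(ii) *If $B$ has a left derivative in every $C_k$, then (4.2) has exactly one solution.*

*Proof.* Let $m_{kr}$ be minus the partial derivative with respect to $y_k$ of the expression for $\lambda_r$ in (4.1). That is,
$$m_{kr}=(1-B_k)\sum_bp(b,B)\,\nu_r(b)\Big(\frac{1-b_k}{1-B_k}-\frac{b_k}{B_k}\Big).$$
If $A_{kr}=1$, only terms with $b_k=0$ contribute, and $m_{kr}=\lambda_r$. The right side of (4.2) is therefore
$$\eta_k(1-B_k)^{-1}\sum_rm_{kr}(s_r+A_{kr}c_k)=\eta_k(1-B_k)^{-1}\sum_rm_{kr}s_r+\rho_k\eta_kc_k ,$$
and (4.2) is equivalent to $c_k=\kappa_k\sum_rm_{kr}s_r$.

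Vary a parameter in which $B$ is differentiable. Then
$$d\lambda_r=\sum_bp(b,B)\,d\nu_r(b)-\sum_km_{kr}\,dy_k .$$
Equation (2.4) still holds, since its derivation used only $B_k=E(\rho_k,C_k)$ and $u_k=\rho_k(1-B_k)$. Hence $dy_k\sum_rm_{kr}s_r=c_k(du_k-dC_k)$, and as in Theorem 2.6,
$$dW=\sum_rs_r\,d\lambda_r+\sum_kc_k\,du_k=\sum_{r,b}p(b,B)\,s_r\,d\nu_r(b)+\sum_kc_k\,dC_k .$$
This proves (i).

For (ii), take $w=0$. Then $W$ vanishes identically, so by (i) every solution of (4.2) is zero. The square linear system (4.2) is thus non-singular, and its matrix does not depend on $w$. ∎

This is Theorem 7.1 of [9], whose proviso on the existence of derivatives we read as referring to the chosen fixed point.
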